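# Approximate Nash Equilibria of Two-Agent Average-Reward Constrained Markov Games with Bounded Bias in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Paternain, Chamon and Eksin proposed solving average-reward Markov games with shared constraints through an infinite sequence of calls to a Nash oracle for unconstrained games. We show that two agents need no oracle. Consider a finite general-sum game with any number of constraints, in which every stationary policy has bias at most $H$. Under a Slater condition with margin $\sigma$, we compute a nonstationary $\epsilon$-Nash equilibrium in their sense, which uses lower limits of average rewards. The running time is polynomial in the size of the game, $H$, $1/\epsilon$ and $\log(1/\sigma)$. If the two agents may react to past actions, feasibility replaces the Slater condition, and one zero-sum game yields a Pareto-optimal, subgame-perfect, uniform $\epsilon$-equilibrium. For $N$ such agents, with constraints imposed on sample paths, $O(N^2\log(N/\epsilon))$ oracle calls suffice, whatever the number of constraints. The corresponding three-agent problems are PPAD-hard.

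## 1 Introduction

Two firms run delivery robots in one warehouse. Each is paid for its own deliveries, and the robots share aisles and chargers. The operator limits their combined long-run energy use and the traffic in each aisle. The firms need policies that respect every limit and that neither firm can improve on without breaking one. This is a constrained Markov game with few agents, many constraints, and interests that are neither identical nor opposed.

Das, Paternain, Chamon and Eksin [1] proposed to solve such games with solvers for unconstrained games. They attach a multiplier to each constraint, ask an oracle for a Nash equilibrium (NE) of the resulting Lagrangian game, play it for an epoch, and update the multipliers by dual descent. They leave the complexity of the approach open.

There are two obstacles. The oracle solves a PPAD-hard problem, even for two agents, and it is called infinitely often. Also, when the multipliers move, an agent can profit by shifting its use of a budget between epochs. Section 5.1 shows that this can invalidate the equilibrium guarantee of [1].

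We avoid both obstacles by putting weights on the *agents*. For two agents there is a single weight, and the unconstrained games are zero-sum. The constraints appear only in linear programs.

### 1.1 Related Works

Stationary constrained equilibria exist under ergodicity and Slater conditions [2]; see [3] for more general spaces. Algorithms with finite-time guarantees have concentrated on potential games [4, 5, 6]. The method of [1], which builds on state augmentation [7], addresses general-sum games.

Without such structure, the known results are largely negative. Nash equilibria of bimatrix games are PPAD-hard to approximate to inverse-polynomial accuracy [8]. Stationary coarse correlated equilibria of discounted Markov games [9] and correlated equilibria of games with coupled constraints [10] are also PPAD-hard.

The closest positive results concern unconstrained games and history-dependent policies. Littman and Stone [11] compute equilibria of two-player repeated games from minmax threats, and Munoz de Cote and Littman [12] extend this to repeated stochastic games. Borgs et al. [13] prove hardness for three players.

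The constructions of [11, 12] do not carry over to shared constraints. There may be no feasible payoff above the unconstrained minmax values. A constrained minmax threat requires a nonconvex search over a policy and a multiplier. Moreover, an agent can deviate with small probability and cover the resulting violation with slack from the equilibrium path.

We use several classical ideas:

- Lehrer [14] introduced lower equilibria of repeated games, in which each player's incentives are secured on separate blocks of rapidly growing length.
- Threats from a weighted difference of payoffs go back to Nash [15], Raiffa [16] and Shapley [17]. Bosse, Byrka and Markakis [18] use a difference game to approximate bimatrix equilibria.
- Searching over weights on agents in place of prices is Negishi's approach to markets [19].
- Finite punishments come from [20], and sample-path constraints from [21].

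### 1.2 Our Contributions

Our algorithms assume a bound $H$ on the bias of stationary policies. This relaxes the unbiased rollout assumption of [1].

Theorem 1 is the main result. For two agents, under the Slater condition of [1], it computes the nonstationary $\epsilon$-NE of [1] without an oracle, in time polynomial in the game size, $H$, $1/\epsilon$ and the logarithm of the inverse Slater margin. The policies depend only on the state and the clock. To our knowledge this is the first polynomial-time algorithm for Nash equilibria of general-sum constrained Markov games, and for this policy class it is new even without constraints.

Theorem 1 relies on the lower limit in the definition of value. Theorem 2 removes this reliance, and the Slater condition, when the two agents may react to past actions. Theorem 3 gives a polynomial reduction to unconstrained games for any number of such agents, when deviations must be feasible on sample paths. Proposition 1 shows that the main restrictions are needed unless PPAD is solvable in polynomial time.

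*Notation:* $\Delta(X)$ is the set of distributions on $X$, $[k]=\{1,\dots,k\}$, and $u^+=\max(u,0)$. We write $\langle\mu,g\rangle=\sum_{s,a}\mu(s,a)g(s,a)$ and $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. Functions of actions extend multilinearly to mixed actions. Vector inequalities are coordinatewise.

## 2 Constrained Markov games

### 2.1 Game definition

A game $\mathcal G$ has agents $i\in[N]$, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$ with product $\mathcal A$, and a transition kernel $P$. It has rewards $r=(r_i)_{i\in[N]}$ and costs $c=(c_j)_{j\in[m]}$, each mapping $\mathcal S\times\mathcal A$ to $[0,1]$, and thresholds $b\in\mathbb R^m$. All data are rational and listed explicitly, and $|\mathcal G|$ is their bit size.

A policy is *stationary* if it depends only on the current state, and *nonstationary* if it may also depend on time. A *feedback* policy may depend on all past states and joint actions. Agents always randomize independently. For stationary policies of one agent, put $\|x-x'\|=\max_s\|x(s)-x'(s)\|_1$. For profiles, take the maximum over agents.

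### 2.2 Value functions and constraints

As in [1],
$$V_i^s(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi_s\sum_{t<T}r_i(s^t,a^t),\qquad U_j^s(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi_s\sum_{t<T}c_j(s^t,a^t).$$
A policy is *feasible from $s$* if $U^s(\pi)\ge b$. A *path* is feasible if $\liminf_T\frac1T\sum_{t<T}c_j(s^t,a^t)\ge b_j$ for every $j$.

We use the following polytopes of occupation measures, where $\pi_{-i}$ is stationary:
$$\mathcal M=\Big\{\mu\in\Delta(\mathcal S\times\mathcal A):\ \sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)\ \ \forall s'\Big\},$$
$$\mathcal F=\{\mu\in\mathcal M:\ \langle\mu,c\rangle\ge b\},$$
$$\mathcal M_i(\pi_{-i})=\Big\{\mu\in\mathcal M:\ \mu(s,a)=\pi_{-i}(a_{-i}|s)\sum_{a'_{-i}}\mu(s,a_i,a'_{-i})\ \ \forall s,a\Big\}.$$

Call $\mu\in\mathcal F$ *efficient* if no measure in $\mathcal F$ Pareto-dominates its reward vector. By Lemma 1(d) below, no feasible policy dominates it either. A policy *implements* $\mu$ if, from every initial state, the running averages of $r$ and $c$ converge almost surely to $\langle\mu,r\rangle$ and $\langle\mu,c\rangle$.

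### 2.3 Solution concepts

**Definition 1** (Nonstationary $\epsilon$-NE [1]). A nonstationary policy $\pi$ that is feasible from every state is a *nonstationary $\epsilon$-NE* if
$$V_i^s(z,\pi_{-i})\le V_i^s(\pi)+\epsilon$$
for all $i$, all $s$, and all nonstationary $z$ such that $(z,\pi_{-i})$ is feasible from $s$.

**Definition 2** (Perfect uniform $\epsilon$-NE). A feedback policy is a *perfect uniform $\epsilon$-NE with outcome* $\mu\in\mathcal F$ if the following hold after every finite history.

1. The continuation policy implements $\mu$.
2. Let $T_n\to\infty$, and let $z_n$ be feedback deviations of an agent $i$ whose expected $T_n$-step average costs are at least $b-o(1)$. Then its expected $T_n$-step average rewards are at most $\langle\mu,r_i\rangle+\epsilon+o(1)$.

In particular, no deviation that is feasible in expectation gains more than $\epsilon$, even when it is valued by an upper limit.

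**Definition 3** (Pathwise $\epsilon$-NE). A feedback policy is a *pathwise $\epsilon$-NE with outcome* $\mu\in\mathcal F$ if it implements $\mu$ and the following holds for every initial state and every feedback deviation of an agent $i$. Almost surely, either the path is infeasible or
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}r_i(s^t,a^t)\le\langle\mu,r_i\rangle+\epsilon .$$

Definition 3 bounds the value of every almost surely feasible deviation. It need not bound the value of deviations that are feasible only in expectation.

## 3 The Relative-Reward Method

### 3.1 Algorithmic framework

**Assumption 1** (Bounded bias). An integer $H\ge1$ is given with the following property. For every stationary $\pi$ and every reward or cost function $g$, there is a number $J_g(\pi)$ such that
$$\Big|\mathbb E_s^\pi\sum_{t<T}g(s^t,a^t)-TJ_g(\pi)\Big|\le H\qquad\text{for all }s,T.$$

We extend $J_g$ linearly in $g$, and write $V_i(\pi)=J_{r_i}(\pi)$ and $U_j(\pi)=J_{c_j}(\pi)$.

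In [1], a rollout of length $T_0$ is assumed to estimate the value without bias, whichever state it starts in. This gives Assumption 1 with $H=T_0$.

Another sufficient condition is the *renewal condition*: for some state $s^\circ$, the time $\min\{t\ge1:s^t=s^\circ\}$ has mean at most $H$ under every stationary policy and initial state. In that case the expected sum of $g-J_g(\pi)$ before this time solves the Poisson equation (5) below, and its range has length at most $H$.

**Assumption 2** (Slater condition). A number $\sigma\in(0,1]$ is given such that, for every $i$ and stationary $\pi_{-i}$, some stationary $z$ has $U_j(z,\pi_{-i})\ge b_j+\sigma$ for all $j$.

The Slater condition of [1] gives such a margin, by compactness and Lemma 1(b).

Fix $\epsilon\in(0,1/2]$ and set
$$\alpha=\epsilon/20,\qquad \delta=\alpha/H,\qquad\gamma=1-\delta,\qquad \beta=\alpha\sigma/(2H).$$

Let $N=2$, and write $x$ and $y$ for stationary policies of agents 1 and 2. For $\varphi\in\mathbb R^2$ with $\|\varphi\|_1\le1$, let $\mathcal Z(\varphi)$ be the *unconstrained zero-sum* game with discount factor $\gamma$ in which agent 1 maximizes
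$$f_\varphi=\varphi_1r_1+\varphi_2r_2 .$$
Let $w_\varphi$ be its unnormalized value, and let $Q_\varphi=f_\varphi+\gamma Pw_\varphi$. By Shapley's theorem [22], both agents have optimal stationary policies, and $w_\varphi(s)$ is the value of the matrix game $Q_\varphi(s,\cdot)$. A pair $(x,y)$ is *$\kappa$-optimal at $\varphi$* if
$$Q_\varphi(s,a_1,y(s))-\kappa\le w_\varphi(s)\le Q_\varphi(s,x(s),a_2)+\kappa\qquad\forall s,a_1,a_2. \tag{1}$$
The algorithm uses the relative rewards given by $\varphi(\theta)=(\theta,\theta-1)$, for $\theta\in[0,1]$.

The constraints enter through the best-response linear programs
$$B_1(y)=\max_{\mu\in\mathcal M_1(y)\cap\mathcal F}\langle\mu,r_1\rangle,\qquad B_2(x)=\max_{\nu\in\mathcal M_2(x)\cap\mathcal F}\langle\nu,r_2\rangle. \tag{2}$$
They are feasible under Assumption 2. For each pair it examines, the algorithm fixes optimal solutions $\mu,\nu$ and records the label
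$$D(x,y)=\langle\nu-\mu,\ r_1+r_2\rangle .$$

A *certificate at $(x,y)$* consists of measures $\mu\in\mathcal M_1(y)\cap\mathcal F$ and $\nu\in\mathcal M_2(x)\cap\mathcal F$ such that
$$\langle\mu,r_1\rangle,\ \langle\nu,r_1\rangle\ge B_1(y)-\epsilon,\qquad \langle\mu,r_2\rangle,\ \langle\nu,r_2\rangle\ge B_2(x)-\epsilon. \tag{3}$$
For a given pair, finding a certificate is a linear feasibility problem.

**Algorithm 1 (Weight Bisection)**

1. Set $\theta^-=0$ and $\theta^+=1$. Compute $\alpha$-optimal pairs $\pi^\pm$ at $\varphi(\theta^\pm)$. If $D(\pi^-)\ge0$, go to step 4 with $\pi^-$. Otherwise, if $D(\pi^+)\le0$, go to step 4 with $\pi^+$.
2. While $\theta^+-\theta^->\alpha\delta/4$, let $\theta$ be the midpoint and compute an $\alpha$-optimal pair $\pi$ at $\varphi(\theta)$. Replace $(\theta^-,\pi^-)$ by $(\theta,\pi)$ if $D(\pi)<0$, and replace $(\theta^+,\pi^+)$ otherwise.
3. While $\|\pi^+-\pi^-\|>\beta$, let $\pi$ be the midpoint of the two pairs, taken separately for each agent and state. Replace $\pi^-$ by $\pi$ if $D(\pi)<0$, and replace $\pi^+$ otherwise. When the loop ends, go to step 4 with $\pi^-$.
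4. Find a certificate $(\mu,\nu)$ at the chosen pair $(x,y)$. Return the profiles $(\hat x,y)$ and $(x,\hat y)$ that Lemma 1(c) associates with $\mu$ and $\nu$.

**Algorithm 2 (Alternation)**

Let $t_0=0$ and $t_n=n!$ for $n\ge1$. During $[t_{n-1},t_n)$, play $(\hat x,y)$ if $n$ is odd and $(x,\hat y)$ if $n$ is even.

### 3.2 Main results and implications

**Theorem 1.** Let $N=2$, and let Assumptions 1 and 2 hold.

(a) Algorithms 1 and 2 produce a nonstationary $\epsilon$-NE whose path is feasible almost surely.

(b) Algorithm 1 solves $O(\log(H/\epsilon))$ zero-sum games and $O(\log(H/(\sigma\epsilon)))$ linear programs. Its total running time is $\mathrm{poly}(|\mathcal G|,H,1/\epsilon,\log(1/\sigma))$. Under the renewal condition, $\log(1/\epsilon)$ replaces $1/\epsilon$.

(c) In time $\mathrm{poly}(|\mathcal G|,H,1/\epsilon,1/\sigma)$ one can find two profiles whose alternation has the properties in (a), and whose values differ by at most $\epsilon$ for each agent.

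**Remark 1.** Neither profile need be an equilibrium by itself. A deviator may gain on the other agent's blocks, but its running average falls back at the end of each of its own blocks. This is Lehrer's mechanism [14], and it uses the lower limit in Definition 1. By Proposition 1(b), that use is unavoidable for nonstationary policies. Feedback policies do not need it.

**Theorem 2.** Let $N=2$, let Assumption 1 hold, and suppose $\mathcal F\ne\emptyset$. A perfect uniform $\epsilon$-NE with an efficient outcome can be computed from one zero-sum game and linear programming, in time $\mathrm{poly}(|\mathcal G|,H,1/\epsilon)$. Under the renewal condition, $\log(1/\epsilon)$ replaces $1/\epsilon$.

For general $N$ and $\theta\in\Delta([N])$, let $\mathcal G[\theta]$ be the unconstrained average-reward game with the same transitions and with rewards $r_i-\theta\cdot r$. The *oracle* returns a rational stationary profile of $\mathcal G[\theta]$ from which no stationary deviation gains more than $\alpha$. Under Assumption 1 such profiles exist: take a stationary discounted equilibrium [23] with discount factor close to one, and round it.

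**Theorem 3.** Let $N\ge2$, let Assumption 1 hold, and suppose $\mathcal F\ne\emptyset$. A pathwise $\epsilon$-NE with an efficient outcome can be computed with $O(N^2\log(N/\epsilon))$ oracle calls. The remaining work is polynomial in $|\mathcal G|$, $\log(1/\epsilon)$ and the length of the oracle's answers.

## 4 Analysis of the Relative-Reward Method

Assumption 1 holds throughout this section.

### 4.1 Occupation measures

**Lemma 1.** Let $\pi$ be stationary and let $g$ be a reward or cost function.

(a) There is a function $h$ with $\|h\|_\infty\le H$ such that, while $\pi$ is played,
$$\xi_t=g(s^t,a^t)-J_g(\pi)+h(s^{t+1})-h(s^t) \tag{4}$$
is a bounded martingale difference. On any interval of such play, the sums of $g-J_g(\pi)$ and of $\xi_t$ differ by at most $2H$.

(b) Changing one agent's stationary policy by $\kappa$ in norm changes $J_g$ by at most $2H\kappa$.

(c) The reward and cost vectors of the profiles $(z,\pi_{-i})$, with $z$ stationary, are exactly those of the measures in $\mathcal M_i(\pi_{-i})$.

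(d) Let $\mu_T$ be the empirical distribution of the first $T$ state-action pairs under a feedback policy. Limit points of $\mathbb E\mu_T$ lie in $\mathcal M$, even if the policy varies with $T$. Along a sequence of horizons on which the agents other than $i$ use $\pi_{-i}$ at all but $o(T)$ steps, they lie in $\mathcal M_i(\pi_{-i})$. Finally, almost surely on the event that those agents use $\pi_{-i}$ from some time on, all limit points of $\mu_T$ lie in $\mathcal M_i(\pi_{-i})$.

*Proof.* (a) Put $h_T(s)=\mathbb E_s^\pi\sum_{t<T}(g-J_g(\pi))$. Then $\|h_T\|_\infty\le H$ and $h_{T+1}(s)=(g+Ph_T)(s,\pi(s))-J_g(\pi)$. Any limit point $h$ of the Cesàro means of $h_T$ therefore solves
$$J_g(\pi)+h(s)=(g+Ph)(s,\pi(s)). \tag{5}$$
This makes (4) a martingale difference. The terms in $h$ telescope.

(b) Let $\pi'$ be the changed profile and let $\rho$ be an invariant distribution for it. Averaging Assumption 1 over $\rho$ gives $J_g(\pi')=\sum_s\rho(s)g(s,\pi'(s))$. By (5),
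$$J_g(\pi')-J_g(\pi)=\sum_{s,a}\rho(s)\big(\pi'(a|s)-\pi(a|s)\big)(g+Ph)(s,a).$$
Now use $|g+Ph|\le2H$.

(c) An invariant state-action distribution of $(z,\pi_{-i})$ belongs to $\mathcal M_i(\pi_{-i})$ and, as in (b), gives the values of that profile. Conversely, given $\mu$, take $z(a_i|s)$ proportional to $\sum_{a_{-i}}\mu(s,a_i,a_{-i})$, and arbitrary at states of zero mass. Then $\mu$ is invariant for $(z,\pi_{-i})$.

(d) Let $p^t$ be the mixed action of the other agents at time $t$. The variables
$$\mathbb 1\{s^{t+1}=s'\}-P(s'|s^t,a^t),\qquad \mathbb 1\{s^t=s,\,a_i^t=a_i\}\big(\mathbb 1\{a^t_{-i}=a_{-i}\}-p^t(a_{-i})\big)$$
are bounded martingale differences. Their averages have mean zero and tend to zero almost surely. The average of the first is, up to $1/T$, the residual of $\mu_T$ in an equation defining $\mathcal M$. The average of the second is its residual in an equation defining $\mathcal M_i(\pi_{-i})$, up to the fraction of steps at which $\pi_{-i}$ is not used. ∎

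### 4.2 Guarantees from the zero-sum games

**Lemma 2.** (a) The $2\alpha$-optimal pairs at $\varphi$ form a convex set. This set contains every pair that is $\alpha$-optimal at some $\varphi'$ with $\|\varphi-\varphi'\|_1\le\alpha\delta/2$.

(b) For each $\varphi$ there are a number $v$ and a function $h$ with $\|h\|_\infty\le H$ such that every $2\alpha$-optimal pair $(x,y)$ satisfies, for all $s,a_1,a_2$,
$$\begin{aligned}(f_\varphi+Ph)(s,a_1,y(s))-h(s)&\le v+3\alpha,\\ (f_\varphi+Ph)(s,x(s),a_2)-h(s)&\ge v-3\alpha.\end{aligned} \tag{6}$$
Consequently,
$$\langle\nu-\mu,f_\varphi\rangle\ge-6\alpha\qquad\text{for all }\mu\in\mathcal M_1(y),\ \nu\in\mathcal M_2(x). \tag{7}$$

(c) An $\alpha$-optimal pair can be computed in time polynomial in $|\mathcal G|$, $H$, $1/\epsilon$ and the bit size of $\varphi$. Under the renewal condition, $\log(1/\epsilon)$ replaces $1/\epsilon$.

*Proof.* (a) The inequalities (1) are linear in $(x,y)$. Both $w_\varphi$ and $Q_\varphi$ change by at most $\|\varphi-\varphi'\|_1/\delta\le\alpha/2$ when $\varphi$ is replaced by $\varphi'$.

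(b) Let $\pi$ be an optimal stationary pair of $\mathcal Z(\varphi)$. Put $v=J_{f_\varphi}(\pi)$ and $h_T(s)=\mathbb E^\pi_s\sum_{t<T}(f_\varphi-v)$, so that $|h_T|\le H$. Summation by parts gives
$$|w_\varphi(s)-v/\delta|=\Big|\delta\sum_{T\ge1}\gamma^{T-1}h_T(s)\Big|\le H.$$
Take $h=\gamma(w_\varphi-v/\delta)$. Then
$$(f_\varphi+Ph)(s,a)-h(s)=\big(Q_\varphi(s,a)-w_\varphi(s)\big)+\delta w_\varphi(s).$$
Since $|\delta w_\varphi(s)-v|\le\delta H=\alpha$, (1) gives (6). Integrate the two lines of (6) against $\mu$ and $\nu$ respectively. The terms in $h$ cancel by the equations defining $\mathcal M$, and (7) follows.

(c) Suppose $\hat w$ is within $\alpha/2$ of $w_\varphi$, up to an additive constant. Then optimal strategies of the matrix games $(f_\varphi+\gamma P\hat w)(s,\cdot)$ form an $\alpha$-optimal pair. Value iteration with rounding finds such a $\hat w$ in $O(\delta^{-1}\log(1/(\alpha\delta)))$ iterations.

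Under the renewal condition we use a standard weighted contraction [24]. Let $R(s)\in[1,H]$ be the largest mean hitting time of $s^\circ$ from $s$. Its Bellman equation gives
$$\sum_{s'\ne s^\circ}P(s'|s,a)R(s')\le R(s)-1\le(1-1/H)R(s).$$
For a number $u$, define
$$(\mathcal T_uh)(s)=\operatorname{val}\Big[f_\varphi(s,\cdot)-u+\gamma\sum_{s'\ne s^\circ}P(s'|s,\cdot)h(s')\Big].$$
This operator is monotone, and it contracts by the factor $1-1/H$ in the norm $\max_s|h(s)|/R(s)$. Its fixed point $h^u$ can thus be found to accuracy $\kappa$ in $O(H\log(H/\kappa))$ iterations when $|u|\le1$.

Let $u<u'$. We have $\mathcal T_uh^{u'}=h^{u'}+(u'-u)$ and $\mathcal T_u(h^{u'}+(u'-u)R)\le h^{u'}+(u'-u)R$. By monotonicity,
$$u'-u\le h^u-h^{u'}\le H(u'-u).$$
For $u^*=\delta w_\varphi(s^\circ)\in[-1,1]$, the fixed point is $w_\varphi-w_\varphi(s^\circ)$. So $u^*$ is the unique zero of $u\mapsto h^u(s^\circ)$.

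Bisect for this zero using evaluations of accuracy $\kappa=\alpha/(6H)$, and stop early if an evaluation has absolute value at most $\kappa$. After $O(\log(1/\kappa))$ evaluations we have $|u-u^*|\le2\kappa$. The computed vector is then within $(2H+1)\kappa\le\alpha/2$ of $h^{u^*}$. ∎

Inequality (7) holds for *all* responses, and so it holds for the constrained best responses. This is why the zero-sum games can ignore the constraints.

### 4.3 Feasibility and optimality guarantees given a certificate

**Lemma 3.** Given a certificate, Algorithm 2 defines a nonstationary $\epsilon$-NE whose path is feasible almost surely.

*Proof.* Let $\omega_T$ be the fraction of the first $T$ steps spent on $(\hat x,y)$. There are $O(\log T)$ switches in these steps. By Lemma 1(a) and the strong law for bounded martingale differences, every reward or cost function $g$ satisfies
$$\frac1T\sum_{t<T}g(s^t,a^t)-\langle\omega_T\mu+(1-\omega_T)\nu,\ g\rangle\longrightarrow0$$
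almost surely and in expectation, from every state. Since $\mu,\nu\in\mathcal F$, both feasibility claims follow. By (3), the agents' values are at least $B_1(y)-\epsilon$ and $B_2(x)-\epsilon$.

Now let agent 1 make any deviation that is feasible from $s$. For odd $n$, agent 2 uses $y$ at all but at most $t_{n-1}=o(t_n)$ of the first $t_n$ steps. Let $\mu'$ be a limit point of $\mathbb E\mu_{t_n}$ along odd $n$. Lemma 1(d) gives $\mu'\in\mathcal M_1(y)$.

A lower limit is at most any subsequential limit. Hence $\langle\mu',c\rangle\ge b$, and the value of the deviation is at most $\langle\mu',r_1\rangle\le B_1(y)$. For agent 2, use even $n$. ∎

### 4.4 Finding a certificate

Assumption 2 holds in this subsection.

**Lemma 4.** Let $0<\kappa\le1$ and $\|y-y'\|\le\kappa\sigma/(2H)$. Then $|B_1(y)-B_1(y')|\le2\kappa$. Moreover, if $\mu'$ attains $B_1(y')$, there is $\mu\in\mathcal M_1(y)\cap\mathcal F$ with
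$$\|\langle\mu-\mu',r\rangle\|_\infty\le2\kappa,\qquad\langle\mu,r_1\rangle\ge B_1(y)-4\kappa.$$
The same holds with the agents exchanged.

*Proof.* By Lemma 1(b) and (c), some measure in $\mathcal M_1(y)$ has all its rewards and costs within $\kappa\sigma$ of those of $\mu'$. Mix it with a measure in $\mathcal M_1(y)$ given by Assumption 2, putting weight $\kappa$ on the latter. The resulting $\mu$ satisfies
$$\langle\mu,c_j\rangle\ge(1-\kappa)(b_j-\kappa\sigma)+\kappa(b_j+\sigma)\ge b_j,$$
and its rewards are within $2\kappa$ of those of $\mu'$. Thus $B_1(y)\ge B_1(y')-2\kappa$. Exchanging $y$ and $y'$ gives the reverse bound, and the last inequality follows. ∎

*Proof of Theorem 1(a) and (b).* By Lemma 3, we must show that a certificate exists in step 4. For $\mu\in\mathcal M_1(y)$ and $\nu\in\mathcal M_2(x)$, put
$$d_1=\langle\nu-\mu,r_1\rangle,\qquad d_2=\langle\mu-\nu,r_2\rangle .$$
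Then $d_1-d_2=\langle\nu-\mu,r_1+r_2\rangle$. If $(x,y)$ is $2\alpha$-optimal at $\varphi(\theta)$, inequality (7) reads
$$\theta d_1+(1-\theta)d_2\ge-6\alpha. \tag{8}$$

Suppose the algorithm jumps from step 1 to step 4, and let $\mu,\nu$ be the recorded solutions of (2). At $\theta=0$ we have $d_1\ge d_2\ge-6\alpha$. At $\theta=1$ we have $d_2\ge d_1\ge-6\alpha$. In either case (3) holds.

Otherwise, steps 2 and 3 maintain $D(\pi^-)<0\le D(\pi^+)$. Let $\theta$ be the final value of $\theta^-$. By Lemma 2(a), both pairs left by step 2 are $2\alpha$-optimal at $\varphi(\theta)$, and so is every pair formed in step 3.

Let $(x,y)=\pi^-$ be the final pair, and let $\mu^\pm,\nu^\pm$ be the recorded solutions at the final $\pi^\pm$. Apply Lemma 4 with $\kappa=\alpha$ to $\mu^+$ and $\nu^+$. This gives $\tilde\mu\in\mathcal M_1(y)\cap\mathcal F$ and $\tilde\nu\in\mathcal M_2(x)\cap\mathcal F$. Choose $\omega\in[0,1]$ with $(1-\omega)D(\pi^-)+\omega D(\pi^+)=0$, and set
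$$\mu=(1-\omega)\mu^-+\omega\tilde\mu,\qquad\nu=(1-\omega)\nu^-+\omega\tilde\nu .$$
These measures lie in the required polytopes, and Lemma 4 gives
$$\langle\mu,r_1\rangle\ge B_1(y)-4\alpha,\qquad\langle\nu,r_2\rangle\ge B_2(x)-4\alpha,\qquad|d_1-d_2|\le8\alpha .$$
With (8), this yields $d_1,d_2\ge-14\alpha$. Hence $\langle\nu,r_1\rangle\ge B_1(y)-18\alpha$ and $\langle\mu,r_2\rangle\ge B_2(x)-18\alpha$, which proves (3).

Step 2 has $O(\log(1/(\alpha\delta)))$ iterations, and step 3 has $O(\log(1/\beta))$. Every pair in step 3 is a combination of two fixed pairs with a coefficient of $O(\log(1/\beta))$ bits. All the linear programs therefore have polynomial size, and Lemma 2(c) gives the running times. ∎

*Proof of Theorem 1(c).* Let $K$ be the unit $\ell_1$-ball in $\mathbb R^2$. Divide each of its four sides into $\lceil4/(\alpha\delta)\rceil$ equal segments. Compute an $\alpha$-optimal pair at each division point and interpolate linearly. By Lemma 2(a), this assigns a $2\alpha$-optimal pair $(x_\varphi,y_\varphi)$ to every boundary point $\varphi$.

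Assign the uniform policies to the origin, and interpolate linearly along rays. The resulting map on $K$ has Lipschitz constant $O(1/(\alpha\delta))$.

Let $\Gamma(\varphi)\subset[-1,1]^2$ be the set of vectors $\langle\nu-\mu,r\rangle$, where $\mu,\nu$ solve (2) at $(x_\varphi,y_\varphi)$. This set is nonempty and convex. The graph of $\Gamma$ is closed, because $B_1$ and $B_2$ are continuous by Lemma 4. Kakutani's theorem, applied to
$$(\varphi,q)\mapsto\Big(\operatorname*{argmin}_{\psi\in K}\psi\cdot q\Big)\times\Gamma(\varphi),$$
gives $\varphi\in K$ and $q\in\Gamma(\varphi)$ with $\varphi\cdot q=-\|q\|_\infty$. Either $q=0$, or $\varphi$ is a boundary point and (7) applies. In both cases $\|q\|_\infty\le6\alpha$.

A grid in $K$ of size $\mathrm{poly}(H,1/\epsilon,1/\sigma)$ has a point whose pair is within $\beta$ of $(x_\varphi,y_\varphi)$. Move the two measures defining $q$ to that pair by Lemma 4. Their rewards then differ by at most $10\alpha$, and each is within $4\alpha$ of optimal in (2). So they form a certificate.

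We can therefore try every grid point, adding the linear conditions $\|\langle\nu-\mu,r\rangle\|_\infty\le\epsilon$ to (3). Lemma 3 completes the proof. ∎

### 4.5 Feedback guarantees for two agents

We first implement an occupation measure by deterministic play, so that deviations are visible.

Every vertex of $\mathcal M$ is invariant for a deterministic stationary profile. Indeed, at each state in its support, choose a joint action of positive mass. These choices keep play within the support, so they have an invariant measure supported there. A vertex is the only point of $\mathcal M$ supported within its own support.

Given $\mu^*\in\mathcal M$, a Carathéodory decomposition can be computed in polynomial time [25]. It yields deterministic profiles $\zeta_1,\dots,\zeta_L$ and probabilities $p_l$ such that $\langle\mu^*,g\rangle=\sum_lp_lJ_g(\zeta_l)$ for every reward or cost function $g$.

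The *schedule* for $\mu^*$ runs in rounds. Round $n$ consists of $n$ cycles of length $n$. Each cycle prescribes $\zeta_l$ for $n_l$ consecutive steps, where $\sum_ln_l=n$ and $|n_l-np_l|\le1$. A *departure* is a joint action other than the prescribed one.

**Lemma 5.** Let the agents use any feedback policies, and let $g$ be a reward or cost function.

(a) Fix $\ell\le n^2$. Let $\tau$ be the number of the first $\ell$ steps of round $n$ that precede any departure in that round. Given any history before the round, the expected sum of $g-\langle\mu^*,g\rangle$ over these $\tau$ steps is $O(n)$ in absolute value. The constant depends only on $L$ and $H$.

(b) Almost surely on the event that there are finitely many departures, the running average of $g$ tends to $\langle\mu^*,g\rangle$.

*Proof.* Define $\xi_t$ by (4) for the prescribed profile, and set $\xi_t=0$ at departures. The profile is deterministic, so $\xi_t$ has mean zero given the history and $a^t$. The sum of $\xi_t$ over the $\tau$ steps thus has mean zero.

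It differs from the sum of $g-\langle\mu^*,g\rangle$ by at most $L(2H+1)$ on each complete cycle, and by at most $2HL+n$ on an incomplete one. This proves (a).

The first $T$ steps meet $O(T^{1/3})$ rounds, so these differences total $O(T^{2/3})$. The strong law for $\xi_t$ proves (b). ∎

*Proof of Theorem 2.* Compute an $\alpha$-optimal pair $(x,y)$ at $\varphi=(\frac12,-\frac12)$. This pair need not be feasible. Define
$$e_i(\mu)=\langle\mu,r_i\rangle-V_i(x,y).$$
Let $\mu^*$ maximize $\min(e_1,e_2)$ over $\mathcal F$, breaking ties by the largest total reward. This takes two linear programs, and $\mu^*$ is efficient.

The agents follow the schedule for $\mu^*$. After a departure they play $(x,y)$ until the round ends, and they resume the schedule in the next round. By Lemma 5(b), this policy implements $\mu^*$ after every history.

Put $d=r_1-r_2-V_1(x,y)+V_2(x,y)$, so that $\langle\mu,d\rangle=e_1(\mu)-e_2(\mu)$. By (6), $|J_{f_\varphi}(x,y)-v|\le3\alpha$. Since $d=2(f_\varphi-J_{f_\varphi}(x,y))$, (6) also gives
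$$(d+2Ph)(s,a_1,y(s))-2h(s)\le12\alpha\le\epsilon. \tag{9}$$

Let agent 1 deviate arbitrarily, and consider the first $\ell$ steps of round $n$. Apply Lemma 5(a) before the first departure, and telescope (9) after it. The expected sum of $d$ over these steps is at most
$$\mathbb E[\tau]\,\langle\mu^*,d\rangle+\epsilon\,\mathbb E[\ell-\tau]+O(n)\le\ell\big(\langle\mu^*,d\rangle^++\epsilon\big)+O(n).$$
Sum over rounds. After any fixed history, the expected $T$-step average of $d$ is at most $\langle\mu^*,d\rangle^++\epsilon+O(T^{-1/3})$, uniformly over deviations.

Take deviations and horizons as in Definition 2. By Lemma 1(d), every limit point $\mu$ of their expected empirical distributions lies in $\mathcal F$. It also satisfies
$$e_1(\mu)-e_2(\mu)\le\big(e_1(\mu^*)-e_2(\mu^*)\big)^++\epsilon .$$
Suppose $e_1(\mu)>e_1(\mu^*)+\epsilon$. Then
$$e_2(\mu)>e_1(\mu^*)-\big(e_1(\mu^*)-e_2(\mu^*)\big)^+=\min_ie_i(\mu^*).$$
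So both $e_1(\mu)$ and $e_2(\mu)$ exceed $\min_ie_i(\mu^*)$, contrary to the choice of $\mu^*$. Hence agent 1 gains at most $\epsilon$.

For agent 2, use $-d$ and the second line of (6). Lemma 2(c) gives the running times. ∎

### 4.6 Pathwise guarantees for any number of agents

*Proof of Theorem 3.* For $\theta\in\Delta([N])$, let
$$W(\theta)=\max_{\mu\in\mathcal F}\langle\mu,\theta\cdot r\rangle.$$
At the $k$-th query point $\theta^k$, let $\pi^k$ be the oracle's answer, and let $\mu^k$ attain $W(\theta^k)$. Define vectors $u^k,\psi^k\in\mathbb R^N$ by
$$u_i^k=V_i(\pi^k)-\theta^k\cdot V(\pi^k)+W(\theta^k),\qquad\psi^k=u^k-\langle\mu^k,r\rangle .$$
Then $\theta^k\cdot\psi^k=0$ and $\|\psi^k\|_\infty\le2$.

Each answer supplies a threat against every agent. If $\mu\in\mathcal M_i(\pi^k_{-i})\cap\mathcal F$, then Lemma 1(c) and the oracle's guarantee give
$$\langle\mu,r_i\rangle=\langle\mu,r_i-\theta^k\cdot r\rangle+\langle\mu,\theta^k\cdot r\rangle\le u_i^k+\alpha. \tag{10}$$

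Choose the query points by the ellipsoid method [25] in the affine hull of the simplex. If the center is outside the simplex, cut with a violated facet. Otherwise query the center $\theta^k$ and keep the half-space $\theta\cdot\psi^k\ge0$. Stop if $\psi^k=0$. We claim that after $O(N^2\log(N/\alpha))$ steps,
$$\max_{\theta\in\Delta([N])}\ \min_k\ \theta\cdot\psi^k\le\alpha. \tag{11}$$

Suppose $\bar\theta$ violates (11). Every point $\theta$ of $\bar\theta+\frac\alpha4(\Delta([N])-\bar\theta)$ then has $\theta\cdot\psi^k>0$ for all $k$, so it survives every cut. This set is a copy of the simplex scaled by $\alpha/4$. But each step multiplies the volume of the ellipsoid by $e^{-\Omega(1/N)}$. After the stated number of steps, the ellipsoid is too small to contain the set.

Let $u_i^*=\min_ku_i^k$, attained at $k(i)$. For all $\theta$ and $k$ we have $\theta\cdot u^*-W(\theta)\le\theta\cdot\psi^k$. By (11) and the minimax theorem,
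$$\min_{\mu\in\mathcal F}\max_i\big(u_i^*-\langle\mu,r_i\rangle\big)=\max_\theta\big(\theta\cdot u^*-W(\theta)\big)\le\alpha .$$
So some $\mu^*\in\mathcal F$ has $\langle\mu^*,r_i\rangle\ge u_i^*-\alpha$ for all $i$. Among these measures choose one with the largest total reward. It is efficient.

The agents follow the schedule for $\mu^*$ until the first departure. If $i$ is the lowest-numbered agent who departed, they then play $\pi^{k(i)}$ forever.

Let agent $i$ deviate. On the event that no departure occurs, Lemma 5(b) shows that its average reward tends to $\langle\mu^*,r_i\rangle$ almost surely. On the complementary event, Lemma 1(d) almost surely places every limit point of $\mu_T$ in $\mathcal M_i(\pi_{-i}^{k(i)})$. If the path is feasible, these limit points also lie in $\mathcal F$. By (10), the upper limit of the average reward is then at most $u_i^*+\alpha\le\langle\mu^*,r_i\rangle+2\alpha$. ∎

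## 5 Examples and Limits

### 5.1 Dual descent need not produce an equilibrium

With one constraint, the method of [1] plays, in epoch $k$, any NE of the game with rewards $r_i+\lambda_k(c-b)$. It then sets $\lambda_{k+1}=(\lambda_k-\eta(\bar c_k-b))^+$, where $\bar c_k$ is the average cost in the epoch.

Theorem 1 of the March 2025 version of [1] asserts that this produces a nonstationary $(\eta B^2/2)$-NE, where $B$ bounds $|c-b|$. Its proof compares only with deviations that are feasible in each epoch separately. Definition 1 allows more deviations, and the following example shows that they matter. We leave its payoffs unnormalized.

There is one state. Each agent $i\in\{1,2\}$ chooses a sign $z_i$, and agent 1 also chooses a level $\ell\in\{0,1,2\}$. Both receive
$$\rho(\ell)-100\cdot\mathbb 1\{z_1\ne z_2\},\qquad(\rho(0),\rho(1),\rho(2))=(0,3,4).$$
The cost is $-1-\ell$ if both signs are negative, and $3-\ell$ otherwise. The threshold is $b=0$. Either agent can ensure $c\ge1$ by choosing the positive sign, so the assumptions of [1] hold, with $B=3$.

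For $\lambda\in[0,5]$, either common sign gives an NE of the Lagrangian game, provided that $\ell$ maximizes $\rho(\ell)-\lambda\ell$. Take $\ell=2$ for $\lambda<1$, $\ell=1$ for $1\le\lambda<3$, and $\ell=0$ for $\lambda\ge3$.

Let $\eta\le1$ and $\lambda_0=0$. Let the oracle select the negative sign until $\lambda\ge4$, then the positive sign until $\lambda=0$, and repeat. Play is periodic. It is feasible, because $\lambda$ returns to zero in each period. The numbers of epochs per period at levels $0$, $1$ and $2$ are
$$\frac4{3\eta}+O(1),\qquad\frac2\eta+O(1),\qquad\frac4{3\eta}+O(1).$$

Agent 1 can pair epochs at level 0 with epochs at level 2, and play level 1 in both. The cost per period is unchanged, and each pair gains $2\rho(1)-\rho(0)-\rho(2)=2$. This feasible deviation raises its value by $4/7-O(\eta)$, whereas the asserted bound is $9\eta/2$.

### 5.2 Hardness beyond the theorems

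Say that a finite list of stationary profiles *generates* a policy if, after every history, the agents play as in some member of the list. Each of our algorithms outputs such a list.

**Proposition 1.** For inverse-polynomial $\epsilon$, and even without constraints, it is PPAD-hard to find a list that generates any of the following:

(a) an $\epsilon$-NE, in the sense of Definition 1, 2 or 3, of a three-agent game with one state;

(b) a nonstationary $\epsilon$-NE of a two-agent game with one state, when deviations are valued by the upper limit;

(c) a nonstationary $\epsilon$-NE of a two-agent game that need not satisfy Assumption 1.

*Proof.* Finding an inverse-polynomial approximate NE of a bimatrix game $(u_1,u_2)$ with entries in $[0,1]$ is PPAD-hard [8]. We reduce from this problem.

(a) We use the construction of Borgs et al. [13]. Agents 1 and 2 choose actions $a_1,a_2$. Agent 3 names an agent $j\in\{1,2\}$ and an action $a_j'$. Agent $j$ receives $u_j(a_1,a_2)-u_j(a_j',a_{3-j})$, agent 3 receives the negative of this, and the remaining agent receives zero. Rescaling to $[0,1]$ changes errors by a factor of two.

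Suppose that every member of the list gives agent 1 or agent 2 regret at least $\kappa$ in the bimatrix game. By best responding at each step, agent 3 can earn at least $\kappa$ per step in expectation, and each other agent can earn at least zero. Each definition then gives equilibrium values summing to at least $\kappa-3\epsilon$. For Definition 3 this uses Fatou's lemma.

The rewards sum to zero, so their lower limits sum to at most zero. Thus $\kappa\le3\epsilon$, and some member of the list gives a $3\epsilon$-NE.

(b) Repeat the bimatrix game itself. By best responding at each step, agent $i$ adds its one-step regret to its expected reward. The equilibrium condition therefore bounds the upper limit of its average regret by $\epsilon$. Some member of the finite list then has total regret at most $2\epsilon$.

(c) Let the first joint action $a$ lead to an absorbing state with rewards $(u_1(a),u_2(a))$. The first mixed action profile is then an $\epsilon$-NE of the bimatrix game. ∎

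## 6 Conclusion

For games with bounded bias, weighting the agents gives efficient reductions from constrained to unconstrained Markov games. With two agents the unconstrained games are zero-sum, so no Nash oracle is needed. This yields the nonstationary $\epsilon$-NE of [1] under a Slater condition, and a perfect uniform $\epsilon$-NE in feedback policies under feasibility alone. With more agents, a pathwise $\epsilon$-NE takes a number of oracle calls that does not depend on the number of constraints.

We leave two questions open. One is whether the polynomial running time of Theorem 1 can be kept without the Slater condition. The other is whether the bound of Theorem 3 extends, for three or more agents, to deviations that are feasible only in expectation.
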